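\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sampling Optimal Restricted Isometries from Spaces of Bias Almost $1/k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the rows of a $Q \times N$ matrix be independent samples from an $\eps$-biased $\ell$-wise independent distribution.
We ask which $\eps$ and $\ell$ guarantee the restricted isometry property of order $k$ with the optimal $Q = O(k\log(N/k))$ rows.
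We show that $\ell = 4$ and $\eps = k^{-1-\gamma}/\log(eN)$ suffice for every fixed $\gamma > 0$, and neither the $4$ nor the exponent $1$ can be lowered.
At this bias the marginals of a row need not have any bounded moment above the second, and they can vanish with probability $1-o(1)$.
As a consequence, $O(k\log(p/k))$ random rows of the $p \times p$ matrix of Legendre symbols form a restricted isometry for all $k \leq p^{1/2-\gamma}$.
\end{abstract}

\section{Introduction}

We say that $\Phi \in \R^{Q \times N}$ has the $(k,\eta)$-restricted isometry property~\cite{CT05} when
\[
\left| \|\Phi x\|_2^2 - 1 \right| \leq \eta
\]
for all unit vectors $x$ with at most $k$ non-zero coordinates.
For constant $\eta$, which we assume when discussing earlier work, such a matrix must have $\Omega(k\log(N/k))$ rows~\cite{FPRU10}.
A matrix of independent random signs attains this bound~\cite{BDDW08}.

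One way to weaken the independence is to draw the whole matrix at once from a small sample space~\cite{KN10, BFMM16}.
Rao~\cite{Rao23} showed that the optimal number of rows is retained when the $QN$ entries are $\eps$-biased $\ell$-wise independent, for $\ell = \Theta(Q)$ and $\eps = k^{-\Theta(Q)}$.
His proof extends the Hanson--Wright inequality to such distributions and takes a union bound over sparse vectors.

Another way is to sample the rows independently from a fixed matrix, such as a Fourier or Walsh--Hadamard matrix~\cite{RV08, HR17}.
For general rows with bounded entries and nearly identity covariance, $O(k\log^2(k)\log(N))$ samples suffice~\cite{BDJR21}.
Burstein, Iosevich, and Krause~\cite{BIK26} recently obtained $O(k\log(k)\log(N/k))$ for every Hadamard matrix.
The remaining factor of $\log(k)$ is necessary for the Walsh--Hadamard matrix~\cite{BLLMR23}.

In this note, we ask what happens when the fixed matrix is itself a small-bias space.
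If each row is an independent sample from an $\eps$-biased $\ell$-wise independent distribution, which $\eps$ and $\ell$ guarantee the optimal number of rows?

There are two obstructions.
First, a random row of the Walsh--Hadamard matrix times a random sign is exactly $3$-wise independent.
By~\cite{BLLMR23}, one therefore needs $\ell \geq 4$, even if $\eps = 0$.
Second, suppose that a row is the all-ones vector with probability $\eps$ and is uniform otherwise.
If $x$ has $k$ coordinates equal to $1/\sqrt{k}$, then $\E\|\Phi x\|_2^2 = 1+\eps(k-1)$, so one needs $\eps = O(\eta/k)$.
We show that up to a factor of $k^{\gamma}\log(eN)$ in the bias, there is no other obstruction.

\begin{theorem}\label{thm:main}
For every $\gamma \in (0,1/2]$ there is a constant $C_\gamma$ with the following property.
Let $1 \leq k \leq N$, $0 < \eta < 1$, and
\[
\eps \leq \min\left\{ \frac{\eta}{2k},\; \frac{1}{k^{1+\gamma}\log(eN)} \right\}.
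\]
Let $a_1,\ldots,a_Q$ be independent samples from any $\eps$-biased $4$-wise independent distribution on $\{-1,1\}^N$, and let $\Phi$ have rows $a_i/\sqrt{Q}$.
If $Q \geq C_\gamma \eta^{-2} k\log(eN/k)$, then $\Phi$ has the $(k,\eta)$-restricted isometry property with probability at least $1-1/N$.
\end{theorem}

For constant $\eta$ there are explicit spaces of this kind with $O(k^{2+2\gamma}\log^4(N))$ points~\cite{AGHP92, NN93}.
Listing all of the points gives one of the classical deterministic constructions with roughly $k^2$ rows.
Theorem~\ref{thm:main} says that a random sample of these rows already has the optimal size.
Sampling takes $O(\log(k)+\log\log(N))$ bits per row, so the total seed length is no shorter than in~\cite{Rao23}.
The gain is in how little is required of the sample space.

The theorem also applies to the Legendre symbol, whose small bias was used in a different construction in~\cite{BFMM16}.
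It gives an explicit square matrix, with fast multiplication by cyclic convolution, whose random rows avoid the loss of $\log(k)$.

\begin{corollary}\label{cor:legendre}
Fix $\gamma \in (0,1/2)$ and $\eta \in (0,1)$, and let $p$ be a sufficiently large prime.
Let $\chi$ be the Legendre symbol modulo $p$, modified so that $\chi(0) = 1$.
If $k \leq p^{1/2-\gamma}$ and $Q \geq C_\gamma\eta^{-2}k\log(ep/k)$, then $Q$ independent uniformly random rows of $(\chi(i+j)/\sqrt{Q})_{i,j \in \F_p}$ have the $(k,\eta)$-restricted isometry property with probability at least $1-1/p$.
\end{corollary}

The closest earlier results without extra logarithms assume that the marginals $\ip{a}{x}$ of a row $a$ are well behaved.
Tikhomirov~\cite{Tik18} treats the case $k = N$ when some moment above the second is bounded.
Lecu\'e and Mendelson~\cite{LM17} obtain sparse recovery, which is weaker than restricted isometry, when $|\ip{a}{x}|$ is bounded below with constant probability.
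Both hypotheses hold if $\eps \leq k^{-2}$, as the fourth moments are then bounded.

The substance of Theorem~\ref{thm:main} is the range $\eps \gg k^{-2}$, where both hypotheses can fail.
To see this we use a symmetric distribution, in the spirit of~\cite{DILV24}.
Let $4 \leq T \leq k$ be powers of $4$.
Let $S$ be $0$ with probability $1-1/T$ and a uniform element of $\{\pm\sqrt{kT}\}$ otherwise.
Take the first $k$ coordinates of $a$ to be uniform subject to having sum $S$, and the others to be independent signs.
Odd products are unbiased by symmetry, and pairs are unbiased because $\E S^2 = k$.
Since $\E S^4 = k^2T$, products of four coordinates have bias $O(T/k^2)$.
Thus, the theorem allows $T$ of order $k^{1-\gamma}/\log(eN)$.
Yet the marginal $S/\sqrt{k}$ vanishes with probability $1-1/T$, and its $q$-th absolute moment is $T^{q/2-1}$.

The idea of the proof is that small bias permits such heavy-tailed directions, but only a few essentially different ones.
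We show in Lemma~\ref{lem:cover} that there is a set of $\exp(k^{1-\Omega(\gamma)}\log(N))$ vectors such that every sparse unit vector, after subtracting one of them, has a marginal with bounded fourth moment.
This is the main new step, and it uses the second-moment case of Rao's inequality.
We then control the few rows on which a marginal is very large by adapting the descent argument of~\cite{BIK26}, and we treat the other rows by concentration.

\section{Preliminaries}

Logarithms are natural.
We write $C$ for an absolute constant that may change from line to line, and subscripts indicate other dependence.
Let $d = k\log(eN/k)$, and note that
\begin{equation}\label{eq:logs}
\log(eN) \leq \log(ek)\log(eN/k) \leq d.
\end{equation}
For a matrix $B$, let $\|B\|_{L_1} = \sum_{i,j}|B_{i,j}|$ and $\|B\|_{S_2}^2 = \sum_{i,j}B_{i,j}^2$.
The set $\Sigma$ of $k$-sparse unit vectors is contained in the convex body
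\[
K = \{ z \in \R^N : \|z\|_2 \leq 1,\ \|z\|_1 \leq \sqrt{k} \}.
\]

\begin{definition}
A random vector $a \in \{-1,1\}^N$ is $\eps$-biased $\ell$-wise independent if $|\E\prod_{j \in I} a(j)| \leq \eps$ whenever $I \subseteq [N]$ and $1 \leq |I| \leq \ell$.
\end{definition}

Fix such a vector $a$ with $\ell = 4$.
We define
\[
\|z\|_{(q)} = \left(\E|\ip{a}{z}|^q\right)^{1/q}, \qquad K_R = \{ z \in K : \|z\|_{(4)}^4 \leq R \}.
\]
Expanding the square gives
\begin{equation}\label{eq:second}
\left| \|z\|_{(2)}^2 - \|z\|_2^2 \right| \leq \eps\|z\|_1^2.
\end{equation}
Let $u$ be uniform on $\{-1,1\}^N$, and define the symmetric $4$-linear form
\[
\kappa(z_1,z_2,z_3,z_4) = \E\prod_{r=1}^4\ip{a}{z_r} - \E\prod_{r=1}^4\ip{u}{z_r}.
\]
On standard basis vectors $\kappa$ is at most $\eps$ in absolute value, so $|\kappa(z_1,z_2,z_3,z_4)| \leq \eps\prod_r\|z_r\|_1$.
Since $\E\ip{u}{z}^4 \leq 3\|z\|_2^4$, H\"older's inequality gives
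\begin{equation}\label{eq:kappa}
\left| \E\left[\ip{a}{y}\ip{a}{z}^3\right] - \kappa(y,z,z,z) \right| \leq 48 \qquad \text{for all } y,z \in 2K.
\end{equation}
If $B$ is symmetric with zero diagonal, then $\E(u^TBu)^2 = 2\|B\|_{S_2}^2$, and hence
\begin{equation}\label{eq:hw}
\E(a^TBa)^2 \leq 2\|B\|_{S_2}^2 + \eps\|B\|_{L_1}^2.
\end{equation}
This is the second-moment case of~\cite[Lemma 3.1]{Rao23}.

We use Maurey's empirical method, as in~\cite{RV08, HR17}.
For $z \in 2K$, let $\xi$ equal $2\sqrt{k}\sgn(z(j))e_j$ with probability $|z(j)|/(2\sqrt{k})$ for each $j$, and $0$ with the remaining probability.
An \emph{$m$-sample} of $z$ is the average $\tilde z$ of $m$ independent copies of $\xi$.
All $m$-samples lie in a set of size at most $(2N+1)^m$ that does not depend on $z$.
Let $\Delta = \tilde z - z$.
If $\mathcal{B}$ is a set of at most $N^2$ vectors with entries in $[-\rho,\rho]$, then Hoeffding's inequality implies
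\begin{equation}\label{eq:maurey}
\E\max_{b \in \mathcal{B}}|\ip{b}{\Delta}| \leq C\rho\sqrt{\frac{k\log(eN)}{m}},
\qquad
\max_{b \in \mathcal{B}}\left(\E|\ip{b}{\Delta}|^q\right)^{1/q} \leq C\rho\sqrt{\frac{qk}{m}}
\end{equation}
for all $q \geq 1$.
Also, for every matrix $M$,
\begin{equation}\label{eq:variance}
\E\|M\Delta\|_2^2 \leq \frac{\E\|M\xi\|_2^2}{m} = \frac{2\sqrt{k}}{m}\sum_j |z(j)|\,\|Me_j\|_2^2.
\end{equation}

Below, $\sigma_1,\ldots,\sigma_Q$ are independent uniform signs.
We need the symmetrization and contraction inequalities~\cite[Lemma 6.3 and Theorem 4.12]{LT91} and Talagrand's concentration inequality (see~\cite{Bou02}).

\begin{theorem}\label{thm:tools}
Let $a_1,\ldots,a_Q$ be independent copies of $a$, let $\mathcal{G}$ be a set of functions with $|g| \leq L$ and $\E g(a)^2 \leq V$, and let $Y = \sup_{g \in \mathcal{G}}|\sum_i(g(a_i)-\E g(a))|$.
\begin{enumerate}
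\item[(i)] $\E Y \leq 2\,\E\sup_{g \in \mathcal{G}}|\sum_i\sigma_ig(a_i)|$.
\item[(ii)] If $U \subseteq \R^Q$ is bounded and each $\varphi_i$ is $1$-Lipschitz with $\varphi_i(0) = 0$, then
$\E\sup_{s \in U}|\sum_i\sigma_i\varphi_i(s_i)| \leq 2\,\E\sup_{s \in U}|\sum_i\sigma_is_i|$.
\item[(iii)] For all $s > 0$, $\Pr[Y > C(\E Y+\sqrt{QVs}+Ls)] \leq e^{-s}$.
\end{enumerate}
\end{theorem}

Finally, for any fixed $a_1,\ldots,a_Q \in \{-1,1\}^N$ and $c \in \R^Q$,
\begin{equation}\label{eq:width}
\E\sup_{y \in K}\Big|\sum_i\sigma_ic_i\ip{a_i}{y}\Big| \leq 4\sqrt{d}\,\|c\|_2.
\end{equation}
Indeed, let $\|c\|_2 = 1$, let $Z = \sum_i\sigma_ic_ia_i$, and let $G$ be the sum of the $k$ largest of the numbers $Z(j)^2$.
Treating these $k$ coordinates and the others separately shows that the supremum is at most $2\sqrt{G}$.
As $\E\exp(Z(j)^2/4) \leq \sqrt{2}$, Jensen's inequality gives $\exp(\E G/(4k)) \leq \sqrt{2}N/k$, so $\E G \leq 4d$.

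\section{Proof of the Main Theorem}

In the four lemmas of this section, $\gamma \in (0,1/2]$ and $a$ is $\eps$-biased $4$-wise independent with
\begin{equation}\label{eq:eps}
\eps k^2\log(eN) = k^{1-\gamma}.
\end{equation}
Assuming equality loses nothing, since increasing $\eps$ weakens the hypothesis on $a$.
By Eqs.~\eqref{eq:second} and~\eqref{eq:kappa},
\begin{equation}\label{eq:crude}
\|z\|_{(2)}^2 \leq 2 \ \text{ for } z \in K,
\qquad
\|z\|_{(4)}^4 \leq 48+16\eps k^2 \leq 64k^{1-\gamma} \ \text{ for } z \in 2K.
\end{equation}

We first show that the gradient of $\kappa(z,z,z,z)$ has a short approximate description.
Approximating the marginal $\ip{a}{z}$ to within $\sqrt{R}$ by Eq.~\eqref{eq:maurey} takes about $k/R$ samples, and it is essential that we use polynomially fewer.

\begin{lemma}\label{lem:gradient}
Let $1 \leq R \leq 64k^{1-\gamma}$.
There is a set $\mathcal{V} \subseteq \R^N$ with $\log(1+|\mathcal{V}|) \leq Ck^{1-\gamma}\log(eN)/R$ such that for every $z \in 2K$ with $\|z\|_{(4)}^4 \leq 2R$, some $v \in \mathcal{V}$ satisfies
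\[
|\kappa(y,z,z,z) - \ip{v}{y}| \leq R/80 \qquad \text{for all } y \in 2K.
\]
\end{lemma}
\begin{proof}
Let $m = \lceil Ak^{1-\gamma}/R \rceil$ for a large absolute constant $A$.
Let $\mathcal{V}$ consist of the vectors that represent the linear maps $y \mapsto \kappa(y,\tilde z_1,\tilde z_2,\tilde z_3)$, over all possible values of three $m$-samples.
Then $|\mathcal{V}| \leq (2N+1)^{3m}$ and $m \leq (A+64)k^{1-\gamma}/R$, which gives the bound on the size.

Fix $z$, take three independent $m$-samples $\tilde z_r$ of $z$, and let $\Delta_r = \tilde z_r - z$.
Then
\begin{align}
\kappa(y,\tilde z_1,\tilde z_2,\tilde z_3) - \kappa(y,z,z,z)
= \sum_{r=1}^3\kappa(y,\Delta_r,z,z)
&+ \kappa(y,\Delta_1,\Delta_3,z) + \kappa(y,\Delta_2,\Delta_3,z) \nonumber \\
&+ \kappa(y,\Delta_1,\Delta_2,\tilde z_3). \label{eq:expand}
\end{align}
We show that for each of these six terms, the expected supremum over $y \in 2K$ is at most $CR/\sqrt{A}$.
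The lemma follows by taking $A$ large enough.

Each of the last three terms has the form $\kappa(y,\Delta,\Delta',z')$, where $\Delta$, $\Delta'$ and $z'$ are independent and $\|z'\|_1 \leq 2\sqrt{k}$.
We have $|\kappa(e_i,e_j,e_l,z')| \leq 2\eps\sqrt{k}$ for all $i,j,l$.
Apply Eq.~\eqref{eq:maurey} to $\Delta'$ with one vector for each pair $(i,j)$, and then to $\Delta$ with one vector for each $i$.
This gives $\E\max_i|\kappa(e_i,\Delta,\Delta',z')| \leq C\eps k^{3/2}\log(eN)/m$.
As $\|y\|_1 \leq 2\sqrt{k}$, the expected supremum is at most $C\eps k^2\log(eN)/m \leq CR/A$.

The first three terms have the form $y^TM\Delta$, where $M_{i,j} = \kappa(e_i,e_j,z,z)$.
The bound $|M_{i,j}| \leq 4\eps k$ is too weak off the diagonal, and we use Eq.~\eqref{eq:hw} to improve it for most entries.
Let $\rho = 2\sqrt{2\eps R}$ and write $M = M_0+M_1+B$.
Here $M_0$ is the diagonal of $M$, $M_1$ contains the off-diagonal entries of absolute value at most $\rho$, and $B$ contains the remaining entries.
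By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:hw},
\begin{align*}
\|B\|_{S_2}^2 = \sum_{i,j}B_{i,j}M_{i,j}
&= \E\left[(a^TBa)\ip{a}{z}^2\right] - \E\left[(u^TBu)\ip{u}{z}^2\right] \\
&\leq \left(\sqrt{2}\|B\|_{S_2}+\sqrt{\eps}\|B\|_{L_1}\right)\sqrt{2R} + \sqrt{96}\,\|B\|_{S_2}.
\end{align*}
Because $\|B\|_{L_1} \leq \|B\|_{S_2}^2/\rho$, the term containing $\|B\|_{L_1}$ is at most half of the left-hand side.
Thus, $\|B\|_{S_2}^2 \leq CR$.
Now Eqs.~\eqref{eq:maurey}, \eqref{eq:variance} and~\eqref{eq:eps} give
\begin{align*}
\E\|M_0\Delta\|_2^2 &\leq 64\eps^2k^3/m \leq CR/A, \\
2\sqrt{k}\;\E\|M_1\Delta\|_\infty &\leq C\sqrt{R\eps k^2\log(eN)/m} \leq CR/\sqrt{A}, \\
\E\|B\Delta\|_2^2 &\leq 4\sqrt{k}\,\|B\|_{S_2}^2/m \leq CR^2/A,
\end{align*}
where the last line uses $\gamma \leq 1/2$.
Since $\|y\|_2 \leq 2$ and $\|y\|_1 \leq 2\sqrt{k}$, these bound the first three terms of Eq.~\eqref{eq:expand}.
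\end{proof}

Next, we turn the descriptions of gradients into a covering of $\Sigma$.
The use of gradients of low complexity is reminiscent of~\cite{CD16}, and the iteration is an energy increment as in~\cite{FK99}.

\begin{lemma}\label{lem:cover}
For every $R \geq 8^4$ there is a set $\mathcal{N}_R \subseteq \Sigma$ with
\[
\log|\mathcal{N}_R| \leq \frac{Ck^{1-\gamma/2}\log(ek)\log(eN)}{R}
\]
such that every $x \in \Sigma$ satisfies $\|x-x'\|_{(4)}^4 \leq R$ for some $x' \in \mathcal{N}_R$.
\end{lemma}
\begin{proof}
Let $H = k^{1-\gamma/2}\log(ek)\log(eN)$.
Call a set \emph{$R$-small} if $\|x-x'\|_{(4)}^4 \leq R$ for all of its elements $x$ and $x'$.
We claim that for $8^4 \leq R \leq 64k^{1-\gamma}$, every $2R$-small subset of $\Sigma$ can be partitioned into at most $\exp(CH/R)$ sets that are $R$-small.
By Eq.~\eqref{eq:crude}, $\Sigma$ is $64k^{1-\gamma}$-small.
The lemma follows by applying the claim at those scales among $\ldots,4R,2R,R$ that are below $64k^{1-\gamma}$, summing a geometric series, and choosing a point in each part.

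To prove the claim, we first gain control of sixth moments.
Let $T = Rk^{\gamma/2} \leq 64k$ and $q = 6+2\log_2(T)$.
By Eq.~\eqref{eq:maurey} and Fubini's theorem, every $x \in \Sigma$ has an $m$-sample $\tilde x$ with $\|x-\tilde x\|_{(q)} \leq \sqrt{T}/4$, where $m = \lceil Cqk/T \rceil$.
Grouping the points of the given set by $\tilde x$ produces at most $(2N+1)^m \leq \exp(CH/R)$ parts.
Fix one part $X$.
Taking the closed convex hull does not increase the diameter in any seminorm.
Thus, every difference $z$ of two points in the closed convex hull of $X$ satisfies $z \in 2K$, $\|z\|_{(4)}^4 \leq 2R$ and $\|z\|_{(q)} \leq \sqrt{T}/2$.
Splitting according to whether $\ip{a}{z}^2 \leq T$, we obtain
\begin{equation}\label{eq:sixth}
\|z\|_{(6)}^6 \leq T\|z\|_{(4)}^4 + T^{3-q/2}\|z\|_{(q)}^q \leq 2RT+2^{-q}T^3 \leq 3RT.
\end{equation}

We now split $X$ recursively.
Given a non-empty $Y \subseteq X$, let $w$ minimize $\|w\|_{(2)}$ over the closed convex hull of $Y$, and call $\|w\|_{(2)}^2$ the \emph{energy} of $Y$.
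By Eq.~\eqref{eq:crude}, the energy lies in $[0,2]$.
The points $x \in Y$ with $\|x-w\|_{(4)}^4 \leq R/16$ form an $R$-small set, which we do not split further.
To every other $x \in Y$ we assign a vector $v \in \mathcal{V}$ given by Lemma~\ref{lem:gradient} for $z = x-w$.
We group these points by $v$ and recurse on each group.

Let $Y'$ be the group with vector $v$, and let $w'$ be its minimizer.
For every $x \in Y'$ and $z = x-w$, Eq.~\eqref{eq:kappa} and the inequality $48 \leq R/80$ give
\[
\ip{v}{x-w} \geq \kappa(z,z,z,z) - \frac{R}{80} \geq \frac{R}{16} - 48 - \frac{R}{80} \geq \frac{3R}{80}.
\]
The left-hand side is affine in $x$, so $y = w'-w \in 2K$ also satisfies $\ip{v}{y} \geq 3R/80$.
Fix any $x \in Y'$ and let $z = x-w$.
Using Lemma~\ref{lem:gradient} and Eq.~\eqref{eq:kappa} again, followed by Eq.~\eqref{eq:sixth},
\[
\frac{R}{80} \leq \kappa(y,z,z,z) - 48 \leq \E\left[\ip{a}{y}\ip{a}{z}^3\right] \leq \|y\|_{(2)}\sqrt{3RT}.
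\]
The seminorm $\|\cdot\|_{(2)}$ comes from a semi-inner product, and $w$ minimizes it over a convex set containing $w'$.
Therefore,
\[
\|w'\|_{(2)}^2 - \|w\|_{(2)}^2 \geq \|y\|_{(2)}^2 \geq \frac{R}{CT} = \frac{k^{-\gamma/2}}{C}.
\]
The energy increases by this amount at every step, so the recursion has depth at most $Ck^{\gamma/2}$.
It splits $X$ into at most $(1+|\mathcal{V}|)^{Ck^{\gamma/2}} \leq \exp(CH/R)$ sets that are $R$-small, which proves the claim.
\end{proof}

From now on, $a_1,\ldots,a_Q$ are independent copies of $a$, and $Q \geq d$.
The next lemma bounds the contribution of the rows on which a marginal is very large.
Following~\cite{BIK26}, we correct one approximation at decreasing amplitudes and charge all corrections to a single potential.
The update rule is similar to that of~\cite{LL02}, and the union bound is a sample compression argument~\cite{LW86}.

\begin{lemma}\label{lem:large}
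Let $R,\nu \geq 1$ and $\beta \in (0,1]$, and define $t > 0$ by $t^2 = R^{1+\beta}\sqrt{Q/d}$.
With probability at least $1-(eN)^{-\nu}$, every $z \in K_R$ satisfies
\[
\sum_{i=1}^Q \ip{a_i}{z}^2\,\one\left[|\ip{a_i}{z}| > 2t\right] \leq C_{\beta,\nu}\sqrt{Qd}.
\]
\end{lemma}
\begin{proof}
Since $|\ip{a_i}{z}| \leq \sqrt{k}$, we may assume that $2t < \sqrt{k}$.
Let $t_j = 2^jt$, and let $J$ be the largest integer with $2t_J < \sqrt{k}$.
If $n_j$ is the number of $i$ with $|\ip{a_i}{z}| > 2t_j$, then the sum in the lemma is at most $16\sum_{j=0}^Jt_j^2n_j$.

Let $\alpha = \sqrt{k}/N$, and define the potential
\[
\Psi(w) = 2\sqrt{k}\sum_{l=1}^N\psi(w(l)), \qquad \psi(s) = (|s|+\alpha)\log(1+|s|/\alpha) - |s|.
\]
We have $0 \leq \psi(s) \leq |s|\log(1+|s|/\alpha)$.
For non-zero $w \in K$, Jensen's inequality and the monotonicity of $s\log(1+1/(\alpha s))$ give
\[
\Psi(w) \leq 2\sqrt{k}\,\|w\|_1\log\left(1+\frac{\|w\|_2^2}{\alpha\|w\|_1}\right) \leq 2k\log(1+N/k) \leq 2d.
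\]
Also, $\psi''(s) = 1/(|s|+\alpha)$.
By the Cauchy--Schwarz inequality, the second derivative of $\Psi$ at $w \in K$ in direction $h$ is at least $2\sqrt{k}\|h\|_1^2/(\|w\|_1+N\alpha) \geq \|h\|_1^2$.
Thus, $\Psi$ has a unique minimizer $w$ on any non-empty closed convex $P \subseteq K$, and
\begin{equation}\label{eq:convex}
\Psi(w') \geq \Psi(w) + \|w'-w\|_1^2/2 \qquad \text{for all } w' \in P.
\end{equation}

We encode $z$ as follows.
Start with $P = K_R$.
For $j = J,J-1,\ldots,0$, go through $i = 1,\ldots,Q$, and let $w_{j,i}$ be the minimizer of $\Psi$ on the current set $P$.
If $|\ip{a_i}{z-w_{j,i}}| \leq t_j$, record $\omega_{j,i} = 0$.
Otherwise, record the sign $\omega_{j,i}$ of this inner product, and replace $P$ by
\[
\{ y \in P : \omega_{j,i}\ip{a_i}{y-w_{j,i}} \geq t_j \}.
\]
The set $P$ always contains $z$.
A replacement moves the minimizer by at least $t_j$ in the $\ell_1$ norm, so by Eq.~\eqref{eq:convex} it increases the minimum by at least $t_j^2/2$.
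If $m_j$ is the number of $i$ with $\omega_{j,i} \neq 0$, it follows that
\begin{equation}\label{eq:budget}
\sum_{j=0}^J m_jt_j^2 \leq 4d.
\end{equation}

Now fix $j$ and an arbitrary array $\omega = (\omega_{s,i})_{j \leq s \leq J,\, i \leq Q}$ with entries in $\{-1,0,1\}$.
Define $m_s$ from $\omega$ as above, and let $I$ be the set of $i$ such that $\omega_{s,i} \neq 0$ for some $s$.
Carrying out the replacements listed in $\omega$ defines vectors $w_{j,i} \in K_R$, where we use the vector $0$ if $P$ becomes empty.
These vectors depend only on $\omega$ and the rows indexed by $I$.
Let $Z_{j,\omega}$ be the number of $i \notin I$ with $|\ip{a_i}{w_{j,i}}| > t_j$.
Conditioned on the rows in $I$, this is a sum of independent indicators, each with mean at most $R/t_j^4$.
Hence, $\E\exp(\theta Z_{j,\omega}) \leq \exp(e^\theta QR/t_j^4)$ for all $\theta > 0$.
Let
\[
\theta_j = \log(2^{j+1}R^\beta), \qquad \lambda_s = \log(2^{s+1}Qt_s^2/d).
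\]
Summing over all arrays,
\[
\sum_\omega\exp\Big(-\sum_{s \geq j}\lambda_sm_s\Big) = \prod_{s \geq j}(1+2e^{-\lambda_s})^Q \leq \exp(2^{1-j}d/t_j^2).
\]
By Markov's inequality and a union bound, with probability at least $1-(eN)^{-\nu}$ all $j$ and $\omega$ satisfy
\begin{equation}\label{eq:count}
\theta_jZ_{j,\omega} \leq \frac{e^{\theta_j}QR}{t_j^4} + \frac{2^{1-j}d}{t_j^2} + \sum_{s \geq j}\lambda_sm_s + \big(\nu\log(eN)+J-j+1\big).
\end{equation}

Assume this event, and let $\omega$ be the record of $z$ at the levels $s \geq j$.
Then $n_j \leq \sum_{s \geq j}m_s + Z_{j,\omega}$, and $\sum_jt_j^2\sum_{s \geq j}m_s \leq Cd$ by Eq.~\eqref{eq:budget}.
It remains to multiply Eq.~\eqref{eq:count} by $t_j^2/\theta_j$ and sum over $j$.
Let $\Lambda = \beta^{-1}\log(eQ/d)$.
From the definitions,
\[
\theta_j \geq \log(2), \qquad \theta_s \leq (1+s-j)\theta_j \ \text{ for } s \geq j, \qquad \lambda_s \leq C\Lambda\theta_s.
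\]
The first two terms of Eq.~\eqref{eq:count} contribute at most $CQR^{1+\beta}/t^2+Cd \leq C\sqrt{Qd}$.
The third contributes at most $C\sum_sm_st_s^2\lambda_s/\theta_s \leq C\Lambda d$.
The fourth contributes at most $C\nu k\log(eN)/\theta_J$.
Since $k \leq 16t_J^2$, we have $\log(ek) \leq C\lambda_J \leq C\Lambda\theta_J$, so by Eq.~\eqref{eq:logs} this is at most $C\nu\Lambda d$.
The lemma follows because $d\log(eQ/d) \leq 2\sqrt{Qd}$.
\end{proof}

The quantity that we need to bound is $D(x,x)$, where $D$ is the symmetric bilinear form
\[
D(z,y) = \sum_{i=1}^Q\Big(\ip{a_i}{z}\ip{a_i}{y} - \E\left[\ip{a}{z}\ip{a}{y}\right]\Big).
\]
The last lemma shows that a large fourth moment is harmless if one of the two arguments ranges over a correspondingly small set.

\begin{lemma}\label{lem:bilinear}
Let $R,\nu,A \geq 1$ and $\beta \in (0,1]$, and let $\mathcal{Z} \subseteq K_R$ be a non-empty finite set with $R^{1+\beta}\log(eN|\mathcal{Z}|) \leq Ad$.
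With probability at least $1-2(eN)^{-\nu}$,
\[
|D(z,y)| \leq C_{\beta,\nu,A}\sqrt{Qd} \qquad \text{for all } z \in \mathcal{Z} \text{ and } y \in K_R.
\]
\end{lemma}
\begin{proof}
Let $t$ be as in Lemma~\ref{lem:large}, and let $\tau(s)$ be the point of $[-2t,2t]$ closest to $s$.
For all real $s$ and $s'$,
\[
|ss'-\tau(s)\tau(s')| \leq s^2\,\one[|s| > 2t] + (s')^2\,\one[|s'| > 2t].
\]
Replace the product $\ip{a}{z}\ip{a}{y}$ throughout $D(z,y)$ by $g_{z,y}(a) = \tau(\ip{a}{z})\tau(\ip{a}{y})$.
This changes the sum of the expectations by at most $QR/(2t^2) \leq \sqrt{Qd}$.
On the event of Lemma~\ref{lem:large}, it changes the sum over the rows by at most $C_{\beta,\nu}\sqrt{Qd}$.
Thus, it suffices to bound
\[
Y_z = \sup_{y \in K_R}\Big|\sum_i\big(g_{z,y}(a_i)-\E g_{z,y}(a)\big)\Big|
\]
for each $z \in \mathcal{Z}$.

Let $c_i = \tau(\ip{a_i}{z})$.
We apply Theorem~\ref{thm:tools}(i), and then Theorem~\ref{thm:tools}(ii) conditioned on the rows, with $\varphi_i(s) = c_i\tau(s/c_i)$, or $\varphi_i = 0$ if $c_i = 0$.
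Together with Eqs.~\eqref{eq:width} and~\eqref{eq:crude}, this gives
\[
\E Y_z \leq 4\,\E\sup_{y \in K}\Big|\sum_i\sigma_ic_i\ip{a_i}{y}\Big| \leq 16\sqrt{d}\;\E\|c\|_2 \leq C\sqrt{Qd}.
\]
Moreover, $|g_{z,y}| \leq 4t^2$, and $\E g_{z,y}(a)^2 \leq R$ by the Cauchy--Schwarz inequality.
Let $s = \nu\log(eN|\mathcal{Z}|)$, so that $s \leq \nu Ad/R^{1+\beta}$.
By Theorem~\ref{thm:tools}(iii), with probability at least $1-e^{-s}$,
\[
Y_z \leq C\left(\sqrt{Qd}+\sqrt{QRs}+t^2s\right) \leq C\nu A\sqrt{Qd}.
\]
A union bound over $\mathcal{Z}$ completes the proof.
\end{proof}

To prove the theorem, we approximate a sparse vector at a constant number of scales using Lemma~\ref{lem:cover}, and we apply Lemma~\ref{lem:bilinear} once at each scale.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta = \gamma/8$, $n = \lceil 1/\beta \rceil$ and $\nu = 1+\log(2n+2)$.
For $0 \leq b \leq n$, let
\[
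R_b = 8^4\,k^{\min\{b\beta,\,1-\gamma\}}.
\]
For $x \in \Sigma$ and $b < n$, choose $\pi_b(x) \in \mathcal{N}_{R_b}$ as in Lemma~\ref{lem:cover}, and let $\pi_n(x) = 0$.
Let $y_b = x-\pi_b(x)$.
Then $y_b \in 2K$ and $\|y_b\|_{(4)}^4 \leq R_b$ for all $b$, where the case $b = n$ follows from Eq.~\eqref{eq:crude}.
Since $y_n = x$,
\begin{equation}\label{eq:chain}
D(x,x) = D(y_0,y_0) + \sum_{b=1}^nD(y_b-y_{b-1},\,y_b+y_{b-1}).
\end{equation}

Let $1 \leq b \leq n$.
The vectors $(y_b+y_{b-1})/4$ and $(y_b-y_{b-1})/2 = (\pi_{b-1}(x)-\pi_b(x))/2$ both lie in $K_{R_b}$.
Let $\mathcal{Z}_b$ be the set of values taken by the second one as $x$ ranges over $\Sigma$.
We have $R_b \leq k^\beta R_{b-1}$, $R_b^\beta \leq Ck^\beta$ and $R_b \leq Ck^{1-\gamma}$.
By Lemma~\ref{lem:cover} and Eq.~\eqref{eq:logs},
\[
R_b^{1+\beta}\log(eN|\mathcal{Z}_b|) \leq Ck^{2\beta}k^{1-\gamma/2}\log(ek)\log(eN) \leq Ck^{-\gamma/4}\log^2(ek)\,d \leq C_\gamma d.
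\]
Thus, Lemma~\ref{lem:bilinear} bounds the $b$-th summand in Eq.~\eqref{eq:chain} by $C_\gamma\sqrt{Qd}$, for all $x$ at once.

For the first term, note that $y_0$ is $2k$-sparse and $y_0/8 \in K_1$.
For each coordinate subspace $F$ of dimension $\min\{2k,N\}$, the set $U = K_1 \cap F$ is the unit ball of a norm on $F$.
Choose a $1/2$-net $U' \subseteq U$ in this norm with $|U'| \leq 5^{2k}$.
By linearity in the first argument,
\[
\sup_{z,y \in U}|D(z,y)| \leq 2\max_{z \in U'}\sup_{y \in U}|D(z,y)|.
\]
The union $\mathcal{Z}_0$ of these nets satisfies $\log(eN|\mathcal{Z}_0|) \leq Cd$.
Lemma~\ref{lem:bilinear} with $R = 1$ therefore gives $|D(y_0,y_0)| \leq C_\gamma\sqrt{Qd}$ for all $x$.

We have used Lemma~\ref{lem:bilinear} $n+1$ times, so the total failure probability is at most $(2n+2)(eN)^{-\nu} \leq 1/N$.
Otherwise, by Eq.~\eqref{eq:second} with the value of $\eps$ in the statement of the theorem, every $x \in \Sigma$ satisfies
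\[
\left|\|\Phi x\|_2^2-1\right| \leq \eps k + \frac{|D(x,x)|}{Q} \leq \frac{\eta}{2} + C_\gamma\sqrt{\frac{d}{Q}}.
\]
This is at most $\eta$ once $Q \geq 4C_\gamma^2\eta^{-2}d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:legendre}]
Let $I \subseteq \F_p$ with $1 \leq |I| \leq 4$.
For the unmodified Legendre symbol, Weil's bound~\cite[Theorem 5.41]{LN97} gives $|\sum_{i \in \F_p}\prod_{j \in I}\chi(i+j)| \leq 3\sqrt{p}$.
Setting $\chi(0) = 1$ changes this sum by at most $4$.
Thus, a random row of $(\chi(i+j))_{i,j}$ is $\eps$-biased $4$-wise independent for $\eps = 7/\sqrt{p}$.
Since $k^{1+\gamma} \leq p^{1/2-\gamma/2}$, this value of $\eps$ satisfies the hypothesis of Theorem~\ref{thm:main} with $N = p$ when $p$ is large.
\end{proof}

\end{document}
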